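# An Exponential Lower Bound for Convex Multi-Compositions of Nearly Full Width and Application to Conic and Minimax Location Problems

Claude

*Autonomous unpublished manuscript*

In finite dimension, we study optimal value functions of sums of $m$ arbitrary convex functions of $k$ variables under linear constraints. This class contains the monotone convex multi-compositions with $m$ layers of at most $k$ variables each. No closedness or qualification condition is imposed. We show that a finite pointwise limit of finite functions of the class stays in the class, with the same $m$ and $k$. Our main result concerns symmetric $N\times N$ matrices with zero diagonal. Approximating within a fixed factor either the largest eigenvalue or the maximum of the quadratic form over $\{-1,1\}^N$ requires $m\ge e^{cN}$, provided that $N$ is large and $k\le cN^2/\log^4N$. Here $c>0$ depends only on the factor. The exponent has the optimal order, and the range of $k$ is optimal up to the logarithmic factor. We give applications to conic descriptions of the cut polytope and of the semidefinite cone, and to a multiobjective minimax location problem.

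*Keywords:* Multi-composed convex functions, extremal value function, qualification-free calculus, conic lifts, semidefinite cone, multiobjective minimax location problems.

*2020 Mathematics Subject Classification:* 52A27, 68Q17, 90C22, 90C25, 90C29.

## 1. Introduction

Multi-composed optimization problems go back to Wanka and Wilfer [21]. Dali, Laghdir and Moustaid [4] expressed the weak and proper Pareto subgradients of a multi-composed convex mapping through subgradients of its layers, with no qualification condition. They applied this rule to minimax location problems and to problems with an extremal value function. The same composition principle underlies convex modelling languages [1] and algorithms for nested problems [23].

Such a calculus is useful when the layers are simpler than the function they build. This raises the question of which convex functions can be assembled, exactly or in the limit, from a moderate number of layers with few variables. For continuous layers, Kolmogorov's superposition theorem [13] shows that there is no restriction on a cube.

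For convex layers, the quantitative answers known to us concern layers of a prescribed kind. Fiorini et al. [10] proved that a linear description of the cut polytope on $N$ nodes needs $e^{cN}$ inequalities, and Fawzi and Parrilo [9] extended this to semidefinite blocks of fixed size. Lee, Raghavendra and Steurer [14] allowed blocks of any size and obtained the bound $\exp(N^{\alpha})$, with a small $\alpha>0$, for the total size. For constant-factor approximations of the set of positive semidefinite matrices of trace one, Fawzi [8] proved that $\exp(c\sqrt N)$ linear inequalities are needed. Song and Parrilo [18] proved that $\exp(c\min\{\sqrt N,N/b\})$ semidefinite blocks of size $b$ are needed. Saunderson [17] does treat general cones, but his obstruction applies to exact descriptions, and for arbitrary cones it stops at dimension of order $N$.

The present work removes every restriction on the nature of the layers and lets each of them involve almost as many variables as the function itself. We work with a class $\mathcal V(m,k)$ of value functions that contains the multi-compositions with $m$ layers of at most $k$ variables. We first prove that finite pointwise limits of finite functions do not leave this class (Theorem 3.3).

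The main result (Theorem 4.7 and Corollary 4.8) concerns the space of symmetric $N\times N$ matrices with zero diagonal, of dimension $N(N-1)/2$. For every $A\ge1$ there is $c>0$ such that, for large $N$ and $k\le cN^2/\log^4N$, a function $v\in\mathcal V(m,k)$ can satisfy
$$\frac1N\max_{\sigma\in\{-1,1\}^N}\sigma^TX\sigma\ \le\ v(X)\ \le\ A\,\lambda_{\max}(X)\qquad\text{for all }X$$
only if $m\ge e^{cN}$. Since $2^N+1$ layers of one variable suffice, layers of nearly full width do not change the order of the exponent. In the same range of $k$, we extend the bounds of [9, 10] to arbitrary convex sets and raise those of [8, 18] to $e^{cN}$. As far as we know, the latter improvement is new even for linear inequalities. Our results do not imply that of [14].

We begin with the epigraphical lifting used in [4] and turn the layer multipliers into a sum of nonnegative kernels of low rank. This step adapts the factorization theorems of Yannakakis [22] and of Gouveia, Parrilo and Thomas [11]. The main new ingredient is an estimate for such kernels in Gaussian space (Lemma 4.5). For rank one it is related to the gap-Hamming inequalities of Chakrabarti and Regev [3] and Vidick [20]. Its proof alternates optimal transport with conditioning on a noisy observation, a device taken from [6, 7], and relies on hypercontractivity, which is also the main tool of [8, 18].

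Section 2 fixes the model and recalls the tools. Section 3 treats limits, and Section 4 proves the lower bound. Section 5 deals with conic problems and with multiobjective minimax location problems.

## 2. Preliminaries

All underlying spaces are finite-dimensional and Euclidean, with norm $|\cdot|$; matrices carry the Frobenius norm. Logarithms are natural, and $\delta_C$ is the indicator function of a set $C$. Convex functions are not assumed lower semicontinuous. For cone-convexity, monotonicity and epigraphs of vector mappings we follow [4].

**Definition 2.1.** A function $v:E\to\overline{\mathbb R}$ belongs to $\mathcal V(m,k)$ if
$$v(x)=\ell_0(x)+\inf\Big\{\sum_{i=1}^m\varphi_i(y_i):(x,y_1,...,y_m)\in\mathcal L\Big\},\quad x\in E,\tag{1}$$
where $\ell_0$ is affine, $\mathcal L$ is an affine subspace of $E\times(\mathbb R^k)^m$, and the functions $\varphi_i:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ are convex. We call $m$ the *size* and $k$ the *width* of the representation.

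In the next proposition every layer may read some affine functions of the variables. Otherwise a narrow innermost layer would trivially limit the whole composition.

**Proposition 2.2.** *Let $Y_1,...,Y_{m+1}$ be ordered by convex cones $K_i\ni0$, with $Y_1=\mathbb R$, $K_1=\mathbb R_+$ and $Y_{m+1}=\{0\}$. For $i=1,...,m$, assume that*

- *$B_i:E\times W\to U_i$ is affine,*
- *$h_i:Y_{i+1}\times U_i\to Y_i\cup\{+\infty_{Y_i}\}$ is $K_i$-convex, and $(K_{i+1},K_i)$-nondecreasing on all of $Y_{i+1}$ in its first argument,*
- *$\dim Y_i+\dim Y_{i+1}+\dim U_i\le k$.*

*Put $H_{m+1}:=0$ and $H_i:=h_i(H_{i+1},B_i)$, an infinite input giving an infinite output. Then $v(x):=\inf_{w\in W}H_1(x,w)$ belongs to $\mathcal V(m,k)$.*

*Proof.* As in [4, Lemma 3.3], monotonicity gives
$$v(x)=\inf_{w,y}\Big\{h_1(y_2,B_1(x,w))+\sum_{i=2}^m\delta_{\operatorname{epi}h_i}(y_{i+1},B_i(x,w),y_i)\Big\}.$$
As $(x,w,y)$ varies, the tuple formed by $x$ and the arguments of these $m$ functions runs through an affine subspace. □

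**Remark 2.3.** Precomposition with an affine map preserves $\mathcal V(m,k)$, and sizes add when proper functions are added. A maximum of $m$ affine functions $\ell_j$ lies in $\mathcal V(m+1,1)$, since it equals $\inf_t\{t+\sum_j\delta_{\mathbb R_+}(t-\ell_j(x))\}$. Every finite convex function on $E$ lies in $\mathcal V(1,\dim E)$.

**Definition 2.4.** A kernel $M:S\times T\to\mathbb R$ has *rank at most $r$* if $M(s,t)=\langle b(t),a(s)\rangle$ with $a(s),b(t)\in\mathbb R^r$. It has *reduced rank at most $k$* if
$$M(s,t)=p(s)+q(t)-\langle b(t),a(s)\rangle,\qquad a(s),b(t)\in\mathbb R^k.$$

Reduced rank at most $k$ implies rank at most $k+2$. For a fixed $(s_0,t_0)$, it is equivalent to the vanishing of all minors of order $k+1$ of
$$M(s,t)-M(s,t_0)-M(s_0,t)+M(s_0,t_0).$$
It is therefore preserved under pointwise limits of nets.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For a random vector $x$ in $\mathbb R^n$, we put $D(x):=D(\operatorname{law}x\,\|\,\gamma)$ and $\|x\|_p:=(\mathbb E|x|^p)^{1/p}$. Besides the data processing inequality, we use two standard facts (see [15]). If $\nu_a$ is the conditional law of $\mathbf b$ given $\mathbf a=a$, and $\nu,\pi$ are probability measures, then
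$$\int f\,d\nu\le D(\nu\|\pi)+\log\int e^f\,d\pi\qquad(f\in L^1(\nu)),\tag{2}$$
$$I(\mathbf a;\mathbf b)=\mathbb E\,D(\nu_{\mathbf a}\|\operatorname{law}\mathbf b)\le\mathbb E\,D(\nu_{\mathbf a}\|\pi).\tag{3}$$

Section 4 also relies on two classical theorems.

**Theorem 2.5.** (Talagrand [19]) *If $D(x)<\infty$, then $x$ can be coupled with a vector $x'$ of law $\gamma$ so that $\|x-x'\|_2^2\le2D(x)$.*

**Theorem 2.6.** (Mehler, Nelson; see [12]) *Let $\Pi_j$ be the projection of the complex space $L^2(\gamma)$ onto the span of the Hermite polynomials of degree $j$, and let $\Pi_j(x,y)$ be its kernel. Thus $\Pi_0(x,y)=1$ and $\Pi_1(x,y)=\langle x,y\rangle$.*

(1) *For complex $|\rho|<1$, pointwise and in $L^2(\gamma\otimes\gamma)$,*
$$\sum_{j\ge0}\rho^j\Pi_j(x,y)=(1-\rho^2)^{-n/2}\exp\Big(\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)}\Big).$$

(2) *For $p\ge2$, one has $\|\Pi_jf\|_p\le(p-1)^{j/2}\|f\|_2$.*

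## 3. Limits of multi-composed convex functions

The two lemmas of this section characterize the finite functions of $\mathcal V(m,k)$ through the gap between a function and its affine minorants. They are versions of the factorization theorem of [11, 22] for functions.

**Lemma 3.1.** *Let $v\in\mathcal V(m,k)$ be proper, and let $\mathcal A(v)$ be the set of its affine minorants. There are nonnegative kernels $M_1,...,M_m$ on $\operatorname{dom}v\times\mathcal A(v)$, of reduced rank at most $k$, such that*
$$v(x)-\ell(x)=\sum_{i=1}^mM_i(x,\ell).$$

*Proof.* We may assume that $\ell_0=0$ in (1). Put $\Phi(x,y):=\sum_i\varphi_i(y_i)$ and $C:=\mathcal L\cap\operatorname{dom}\Phi$, and let $C_i$ be the projection of $C$ on the $i$-th copy of $\mathbb R^k$. Replacing $\varphi_i$ by $\varphi_i+\delta_{C_i}$ leaves $v$ unchanged; this is a form of facial reduction [5].

A point of $\operatorname{ri}C$ projects into each $\operatorname{ri}C_i$ [16, Theorem 6.6], so $\mathcal L$ now meets $\operatorname{ri}\operatorname{dom}\Phi$. Let $\ell\in\mathcal A(v)$. By Fenchel's theorem [16, Theorem 31.1], some affine minorant of $\Phi$ equals $\ell(x)$ on $\mathcal L$. Like $\Phi$, this minorant does not depend on $x$. Hence there are $b_i(\ell)\in\mathbb R^k$ and real numbers $q_i(\ell)\ge\varphi_i^*(b_i(\ell))$ with
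$$\sum_i\big(\langle b_i(\ell),y_i\rangle-q_i(\ell)\big)=\ell(x),\qquad(x,y)\in\mathcal L.$$

For each $x\in\operatorname{dom}v$, choose a minimizing sequence $(x,y^j(x))\in C$ in (1), and set
$$M_i^j(x,\ell):=\varphi_i(y_i^j(x))+q_i(\ell)-\langle b_i(\ell),y_i^j(x)\rangle\ge0.$$
The sum over $i$ tends to $v(x)-\ell(x)$, so these kernels are pointwise bounded in $j$. By Tychonoff's theorem they converge along a subnet, and the limits have the required properties. □

**Lemma 3.2.** *Let $v:E\to\mathbb R$ be the supremum of affine functions $\ell_t$, $t\in T$. Suppose that $v(x)-\ell_t(x)=\sum_{i=1}^mM_i(x,t)$, where each $M_i$ is nonnegative and has reduced rank at most $k$. Then $v$ has a representation (1) with lower semicontinuous $\varphi_i$, in which the infimum is attained at a point $(a_1(x),...,a_m(x))$.*

*If moreover $\ell_t(x)=v(x)$, then there are $y_i^*\in\partial\varphi_i(a_i(x))$ such that $\ell_0(z)-\ell_t(z)+\sum_i\langle y_i^*,y_i\rangle$ is constant for $(z,y)\in\mathcal L$.*

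*Proof.* Fix $t_0\in T$ and put $\ell_0:=\ell_{t_0}$. We can write
$$M_i(x,t)=p_i(x)+q_i(t)-\langle b_i(t),a_i(x)\rangle\quad\text{with }q_i(t_0)=0,\ b_i(t_0)=0.$$
Then $\sum_ip_i=v-\ell_0$. Define $\varphi_i(y_i):=\sup_t\{\langle b_i(t),y_i\rangle-q_i(t)\}$ and
$$\mathcal L:=\Big\{(x,y):\sum_i\big(\langle b_i(t),y_i\rangle-q_i(t)\big)=\ell_t(x)-\ell_0(x),\ \forall t\in T\Big\}.$$

On $\mathcal L$ we have $\ell_0(x)+\sum_i\varphi_i(y_i)\ge\sup_t\ell_t(x)=v(x)$. Equality holds at $(x,a(x))\in\mathcal L$, because $M_i\ge0$ gives $\varphi_i(a_i(x))\le p_i(x)$.

If $\ell_t(x)=v(x)$, then every $M_i(x,t)$ vanishes. The supremum defining $\varphi_i(a_i(x))$ is then attained at $t$, and we take $y_i^*:=b_i(t)$. □

**Theorem 3.3.** *Let the functions $v_j:E\to\mathbb R$ belong to $\mathcal V(m,k)$ and converge pointwise to $v:E\to\mathbb R$. Then $v\in\mathcal V(m,k)$.*

*Furthermore, $v$ has a representation (1) with lower semicontinuous $\varphi_i$ and minimizers $a(x)$ for which the following exact rule holds at every $x$. One has $x^*\in\partial v(x)$ if and only if there are $y_i^*\in\partial\varphi_i(a_i(x))$ such that $\ell_0(z)-\langle x^*,z\rangle+\sum_i\langle y_i^*,y_i\rangle$ is constant for $(z,y)\in\mathcal L$.*

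*Proof.* For $z\in E$, choose $u_j(z)\in\partial v_j(z)$ and put $\ell_{j,z}:=v_j(z)+\langle u_j(z),\cdot-z\rangle$. The sequence $(u_j(z))_j$ is bounded, since $\langle u_j(z),e\rangle\le v_j(z+e)-v_j(z)$ for every $e$.

By Lemma 3.1, $v_j(x)-\ell_{j,z}(x)$ is a sum of $m$ nonnegative kernels on $E\times E$ of reduced rank at most $k$. Along a subnet, these kernels and the vectors $u_j(z)$ converge pointwise. The limit $\ell_z$ of $\ell_{j,z}$ is an affine minorant of $v$ that is exact at $z$. Thus Lemma 3.2 gives $v\in\mathcal V(m,k)$.

Now apply Lemmas 3.1 and 3.2 to $v$, with $T=\mathcal A(v)$. This gives the representation and the necessity of the rule. Sufficiency follows by adding the subgradient inequalities of the $\varphi_i$. □

The representation of the limit may involve a minimization even when the $v_j$ are pure compositions.

## 4. A lower bound for the size of convex multi-compositions

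Throughout this section, $n\ge3$ and $r\ge1$ are integers with
$$r\le n^2/\log^4n.\tag{4}$$

**Definition 4.1.** A pair $(\mathbf a,\mathbf b)$ of random vectors is an *$r$-pair* if its law has, with respect to some product of two probability measures, a nonnegative density $\sum_{j=1}^rf_j(a)g_j(b)$ with bounded Borel functions $f_j,g_j$.

The definition is symmetric in $\mathbf a$ and $\mathbf b$. Two operations preserve it:

- appending to $\mathbf a$ a vector generated from $\mathbf a$ and fresh randomness, or doing the same for $\mathbf b$, which changes only the reference measures;
- multiplying the law by a product $f(a)g(b)$ of bounded positive functions and normalizing.

We write $\nu_a$ for the conditional law of $\mathbf b$ given $\mathbf a=a$, and discard null sets of values of $a$ without comment.

**Lemma 4.2.** *For an $r$-pair, the measures $\nu_a$ span a space of dimension at most $r$. There is a probability measure $\bar\nu$ such that $\nu_a\le r\bar\nu$ for all $a$. In particular, $I(\mathbf a;\mathbf b)\le\log r$.*

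*Proof.* The first assertion is clear from the density. Let $r'\le r$ be the dimension of the span. The closure of $\{\nu_a\}$ in this span is a compact set of probability measures. As in the construction of an Auerbach basis, choose $\nu^1,...,\nu^{r'}$ in it with determinant of maximal modulus. By Cramer's rule, the coordinates of each $\nu_a$ in this basis lie in $[-1,1]$. Hence $\nu_a\le\nu^1+...+\nu^{r'}$. Take for $\bar\nu$ the average of the $\nu^j$, and apply (3). □

**Lemma 4.3.** *Let $(\mathbf a,\mathbf b)$ be an $r$-pair, and let $y=y(\mathbf b)$ have law $\gamma$. Let $d=d(\mathbf a)\in\mathbb R^n$ satisfy $\|\langle d,z\rangle\|_4\le C|z|$ for all $z\in\mathbb R^n$. Then*
$$\mathbb E|\langle d,y\rangle|\le\|d\|_2+3\big(C\sqrt n\,\|d\|_2\big)^{1/2}.$$

*Proof.* By Lemma 4.2, the matrices $\mathbb E[yy^T\mid\mathbf a]$ lie in a linear space $V$ of dimension at most $r$. Their mean is the identity, so $\Delta:=\mathbb E[yy^T\mid\mathbf a]-\mathrm{Id}$ also lies in $V$. Let $P$ be the orthogonal projection onto $V$. Then
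$$\mathbb E[\langle d,y\rangle^2\mid\mathbf a]\le|d|^2+|P(dd^T)|\,|\Delta|,$$
and therefore
$$\mathbb E|\langle d,y\rangle|\le\|d\|_2+\big(\mathbb E|P(dd^T)|\cdot\mathbb E|\Delta|\big)^{1/2}.\tag{5}$$

We first estimate $\mathbb E|\Delta|$. Let $T$ be symmetric, with $|T|=1$ and eigenvalues $t_j$. Since $-u-\log(1-u)\le u^2$ for $|u|\le1/2$,
$$\log\int e^{(z^TTz-\operatorname{tr}T)/4}\,d\gamma(z)=\sum_j\Big(-\frac{t_j}4-\frac12\log\Big(1-\frac{t_j}2\Big)\Big)\le\frac18.$$
Apply (2) to the conditional law of $y$, take the supremum over $T$, and average. By (3) and Lemma 4.2,
$$\mathbb E|\Delta|\le4I(\mathbf a;y)+\tfrac12\le4\log r+\tfrac12\le9\log n.\tag{6}$$

Next, consider the operator $\Lambda:=\mathbb E\big[|d|^{-1}(dd^T)\otimes(dd^T)\big]$ on symmetric matrices, with the convention $0/0=0$. Let $\tilde d$ be an independent copy of $d$. The arithmetic-geometric mean inequality and symmetry give
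$$\|\Lambda\|_{HS}^2=\mathbb E\frac{\langle d,\tilde d\rangle^4}{|d|\,|\tilde d|}\le\mathbb E\frac{\langle d,\tilde d\rangle^4}{|\tilde d|^2}\le C^4\|d\|_2^2.$$
It follows that
$$\mathbb E\big[|d|^{-1}|P(dd^T)|^2\big]=\operatorname{tr}(P\Lambda)\le\sqrt r\,C^2\|d\|_2.$$
By the Cauchy-Schwarz inequality and (4),
$$\mathbb E|P(dd^T)|\le Cr^{1/4}\|d\|_2\le C\|d\|_2\sqrt n/\log n.\tag{7}$$
Substituting (6) and (7) in (5) proves the lemma. □

For $s\ge1$ we now put $\tau:=s/\sqrt n$ and $\kappa:=\tau/(1+\tau^2)$.

**Lemma 4.4.** *For each $s\ge1$ there is $n_0(s)$ such that the following holds for $n\ge n_0(s)$. Let $(\mathbf a,\mathbf b)$ be an $r$-pair, and let $x=x(\mathbf a)$ and $y=y(\mathbf b)$ both have law $\gamma$. Let $\alpha=\alpha(\mathbf a)$ and $\beta=\beta(\mathbf b)$ be complex, of modulus at most one. Then*
$$\big|\mathbb E[\alpha\beta e^{\mathrm i\kappa\langle x,y\rangle}]\big|\le13\,s\,e^{-s^2/2}.$$

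*Proof.* Below, $o(1)$ refers to $n\to\infty$ with $s$ fixed, and is uniform in all other data. Theorem 2.6 with $\rho=\mathrm i\tau$ reads
$$w(x)w(y)e^{\mathrm i\kappa\langle x,y\rangle}=1+\mathrm i\tau\langle x,y\rangle+R(x,y),\tag{8}$$
where
$$w(x):=(1+\tau^2)^{-n/4}\exp\Big(\frac{\tau^2|x|^2}{2(1+\tau^2)}\Big),\qquad R:=\sum_{j\ge2}(\mathrm i\tau)^j\Pi_j.$$
Put $p:=3\log n$. For large $n$ we have $\tau\sqrt p\le1/2$, so $R$ has norm at most $2\tau^2p$ from $L^2(\gamma)$ to $L^p(\gamma)$. Its kernel is symmetric, so the same bound holds from $L^{p'}(\gamma)$ to $L^2(\gamma)$, where $p'$ is the conjugate exponent.

Take the Lebesgue decomposition of the measure $\bar\nu$ of Lemma 4.2 with respect to the law of $\mathbf b$. Markov's inequality gives a set $G$ with $\mathbb P(\mathbf b\notin G)\le1/n$ such that, on $G$,
$$\nu_a\le rn\cdot\operatorname{law}\mathbf b\qquad\text{for all }a.\tag{9}$$

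By the law of large numbers, $w(x)$ and $w(y)$ tend to $e^{s^2/4}$ in probability. Set $w_0:=2^{-1/2}e^{s^2/4}$ and
$$\alpha_1:=\alpha\,\frac{w_0}{w(x)}\,1_{\{w(x)\ge w_0\}},\qquad\beta_1:=\beta\,\frac{w_0}{w(y)}\,1_{\{w(y)\ge w_0,\ \mathbf b\in G\}}.$$
Both have modulus at most one. Put $\Psi_a(z):=\mathbb E[\beta_1R(z,y)\mid\mathbf a=a]$. Multiplying (8) by $\alpha_1\beta_1$ and taking expectations, we obtain
$$\big|\mathbb E[\alpha\beta e^{\mathrm i\kappa\langle x,y\rangle}]\big|\le2e^{-s^2/2}\Big(1+\tau\,\mathbb E|\langle x,y\rangle|+\mathbb E|\Psi_{\mathbf a}(x)|\Big)+o(1).\tag{10}$$
Lemma 4.3 with $d=x$ and $C=3^{1/4}$ gives $\tau\,\mathbb E|\langle x,y\rangle|\le5s$.

It remains to bound the last expectation in (10). By (9), the image of the measure $\beta_1\nu_a$ under $y$ has a density $\phi_a$ with respect to $\gamma$, with $\|\phi_a\|_\infty\le n^3$ and $\|\phi_a\|_1\le1$. Thus $\|\phi_a\|_{p'}\le e$. Since $\Psi_a=R\phi_a$, we get $\|\Psi_a\|_2\le2e\tau^2p$.

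The functions $\Psi_a$ are continuous and depend linearly on $\nu_a$, so they span a space of dimension at most $r$. If $(\psi_j)$ is an orthonormal basis of this space, then
$$|\Psi_a(z)|\le\|\Psi_a\|_2\Big(\sum_j|\psi_j(z)|^2\Big)^{1/2}\qquad\text{for all }z.$$
As $x$ has law $\gamma$, (4) yields
$$\mathbb E|\Psi_{\mathbf a}(x)|\le2e\tau^2p\sqrt r\le6es^2/\log n=o(1).$$
The right-hand side of (10) is therefore at most $12se^{-s^2/2}+o(1)$. □

The next lemma allows the two marginals to have relative entropy proportional to $n$.

**Lemma 4.5.** *Keep the assumptions of Lemma 4.4, but replace the requirement that $x$ and $y$ have law $\gamma$ by $t:=(D(x)+D(y))/n<\infty$. Then*
$$\big|\mathbb E[\alpha\beta e^{\mathrm i\kappa\langle x,y\rangle}]\big|\le13\,s\,e^{-s^2/2}+130\,s\,t^{1/4}.\tag{11}$$

*Proof.* Define concave nondecreasing functions on $\mathbb R_+$ by
$$\omega_0(t):=13se^{-s^2/2}+s\sqrt n\,(2t^{1/2}+t),\qquad\omega_{j+1}(t):=\omega_j(t/2)+s\,(6t^{1/2}+17t^{1/4}).$$
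We prove by induction on $j$ that the left-hand side of (11) is at most $\omega_j(t)$, for all $r$-pairs and all admissible $x,y,\alpha,\beta$.

*Transport.* Using the couplings of Theorem 2.5, append to $\mathbf a$ a vector $x'$ and to $\mathbf b$ a vector $y'$, both of law $\gamma$. The differences $d:=x-x'$ and $f:=y-y'$ satisfy
$$\|d\|_2^2+\|f\|_2^2\le2nt.\tag{12}$$
We have
$$\langle x,y\rangle=\langle x',y'\rangle+\langle d,y'\rangle+\langle x',f\rangle+\langle d,f\rangle.\tag{13}$$
The last three terms have total $L^1$ norm at most $n(2t^{1/2}+t)$. Since $\kappa\le s/\sqrt n$, Lemma 4.4 gives the case $j=0$.

*Noisy observation.* Assume the bound for $j$. Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $(\mathbf a,\mathbf b)$. Put
$$U:=d+2\xi,\quad U':=f+2\xi',\quad\bar d:=d-\mathbb E[d\mid U],\quad\bar f:=f-\mathbb E[f\mid U'].$$
Then (13) becomes
$$\langle x,y\rangle=\langle x',y'\rangle+\langle x',\mathbb E[f\mid U']\rangle+\Big(\langle\mathbb E[d\mid U],y'\rangle+\langle U,f\rangle\Big)+\mathcal E,\tag{14}$$
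where
$$\mathcal E:=\langle\bar d,y'\rangle+\langle x',\bar f\rangle-2\langle\xi,f\rangle.$$

We have $\|\bar d\|_2\le\|d\|_2$. Also $\bar d=-2(\xi-\mathbb E[\xi\mid U])$, so that $\|\langle\bar d,z\rangle\|_4\le4\cdot3^{1/4}|z|$. Lemma 4.3, applied to the $r$-pair $((\mathbf a,\xi),\mathbf b)$, gives
$$\mathbb E|\langle\bar d,y'\rangle|\le\|d\|_2+7\big(\sqrt n\,\|d\|_2\big)^{1/2}.$$
The symmetric estimate holds for $\langle x',\bar f\rangle$, and $\mathbb E|\langle\xi,f\rangle|\le\|f\|_2$ by independence. By (12),
$$\kappa\,\mathbb E|\mathcal E|\le s\big(4(2t)^{1/2}+14(2t)^{1/4}\big)\le s\,(6t^{1/2}+17t^{1/4}).\tag{15}$$

*Conditioning.* Given $(U,U')=(u,u')$, the law of $(\mathbf a,\mathbf b)$ is its original law multiplied by $e^{-|u-d|^2/8}e^{-|u'-f|^2/8}$ and normalized. It is again the law of an $r$-pair. The second term on the right of (14) is now a function of $\mathbf a$, and the bracket is a function of $\mathbf b$. Their exponentials can be absorbed in $\alpha$ and $\beta$.

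Let $n\,t'(u,u')$ be the value of $D(x')+D(y')$ under this conditional law. Unconditionally, $x'$ and $y'$ have law $\gamma$. Hence (3) and data processing give
$$n\,\mathbb E\,t'(U,U')=I(x';(U,U'))+I(y';(U,U'))\le2I((\mathbf a,\mathbf b);(U,U')).$$
Use (3) once more, with $\pi$ the law of $(2\xi,2\xi')$. Together with (12), this gives
$$I((\mathbf a,\mathbf b);(U,U'))\le\big(\|d\|_2^2+\|f\|_2^2\big)/8\le nt/4.$$
Therefore $\mathbb E\,t'(U,U')\le t/2$.

Apply the induction hypothesis to $x',y'$ under each conditional law. By (14), (15) and Jensen's inequality,
$$\big|\mathbb E[\alpha\beta e^{\mathrm i\kappa\langle x,y\rangle}]\big|\le\mathbb E\,\omega_j(t'(U,U'))+\kappa\,\mathbb E|\mathcal E|\le\omega_{j+1}(t).$$
This completes the induction.

Letting $j\to\infty$ and summing two geometric series, we get the bound $13se^{-s^2/2}+s(21t^{1/2}+107t^{1/4})$. It implies (11) for $t\le1$, and (11) is trivial for $t>1$. □

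We now pass from Gaussian space to a finite matrix. Put $\Omega_N:=\{-1,1\}^N$ and
$$S_\theta(\sigma,\sigma'):=1-\theta+\theta\,\frac{\langle\sigma,\sigma'\rangle^2}{N},\qquad\sigma,\sigma'\in\Omega_N.$$

**Theorem 4.6.** *For every $\theta\in(0,1]$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $S_\theta$ is a sum of $m$ entrywise nonnegative matrices, each of rank at most $cN^2/\log^4N$, then $m\ge e^{cN}$.*

*Proof.* Put $s:=20/\theta$ and $\varepsilon:=e^{-s^2/2}$. For an integer $L$, let $Q(z)$ be a point of $L^{-1/2}\{-L,-L+2,...,L\}$ nearest to $z\in\mathbb R$. Fix $L$ so large that $\|Q(Z)-Z\|_2\le\varepsilon$ for a standard normal variable $Z$. By symmetry, $\mathbb E\,Q(Z)=0$. Write $Q=L^{-1/2}\sum_{l=1}^L\zeta_l$ with Borel functions $\zeta_l:\mathbb R\to\{-1,1\}$.

Let $N=nL^2+N_1$ with $0\le N_1<L^2$. We take $N$ large in terms of $\theta$, and $c\le1/(4L^4)$. Then $n\ge N/(2L^2)$, and the ranks in the statement satisfy (4).

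Index the first $nL^2$ coordinates by triples $(j,l,l')$. For $x,y\in\mathbb R^n$, define $\sigma(x),\sigma'(y)\in\Omega_N$ by
$$\sigma(x)_{j,l,l'}:=\zeta_l(x_j),\qquad\sigma'(y)_{j,l,l'}:=\zeta_{l'}(y_j),$$
with all other coordinates equal to $1$. Put
$$g:=\frac{\langle x,y\rangle}{\sqrt n},\qquad\hat g:=\frac{\langle\sigma(x),\sigma'(y)\rangle}{\sqrt N}=\frac1{\sqrt N}\Big(N_1+L\sum_{j=1}^nQ(x_j)Q(y_j)\Big).$$
Under $\gamma\otimes\gamma$, the variables $Q(x_j)Q(y_j)-x_jy_j$ are independent and centered, with $L^2$ norm at most $3\varepsilon$. Hence, for large $N$,
$$\|\hat g-g\|_2\le4\varepsilon\quad\text{and}\quad\|\hat g^2-g^2\|_1\le9\varepsilon.\tag{16}$$

The fourth moment of $g$ is bounded, and $\kappa\sqrt n\to s$. The central limit theorem therefore gives
$$\int(1-\theta+\theta g^2)\,e^{\mathrm i\kappa\langle x,y\rangle}\,d(\gamma\otimes\gamma)\longrightarrow(1-\theta s^2)e^{-s^2/2}=(1-20s)\varepsilon.$$
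Let $\pi$ be the probability measure with density $(1-\theta+\theta\hat g^2)/J$ with respect to $\gamma\otimes\gamma$. By (16), the normalizing constant satisfies $|J-1|\le9\varepsilon$. Since $s\ge20$, we obtain for large $N$
$$\Big|\int e^{\mathrm i\kappa\langle x,y\rangle}\,d\pi\Big|\ge\frac{(20s-11)\varepsilon}{1+9\varepsilon}\ge18s\varepsilon.\tag{17}$$

Suppose that $S_\theta=\sum_iM_i$ as in the statement. Substituting $\sigma(x)$ and $\sigma'(y)$ writes $\pi$ as a mixture $\sum_ip_i\pi_i$ of at most $m$ laws of $r$-pairs $(x,y)$, with $p_i>0$. Since $S_\theta\le N$, the density of $\pi_i$ is at most $2N/p_i$, and so are the densities of its marginals. Thus the number $t_i$ that Lemma 4.5 associates with $\pi_i$ is at most $\frac2n\log(2N/p_i)$, and
$$\sum_ip_it_i\le\frac2n\log(2Nm).$$

Apply Lemma 4.5 to each $\pi_i$, with $\alpha=\beta=1$. By (17) and Jensen's inequality,
$$18s\varepsilon\le13s\varepsilon+130s\Big(\frac2n\log(2Nm)\Big)^{1/4}.$$
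Hence $\log(2Nm)\ge\frac n2(\varepsilon/26)^4$. This proves the theorem after $c$ is decreased. □

Let $E_N$ be the space of symmetric $N\times N$ matrices with zero diagonal, and put
$$\mu(X):=\frac1N\max_{\sigma\in\Omega_N}\sigma^TX\sigma,\qquad X\in E_N.$$
The average of $\sigma^TX\sigma$ over $\Omega_N$ is zero, so $0\le\mu\le\lambda_{\max}$. The main theorem needs only one sublevel set of $v$ to lie between sublevel sets of these two functions.

**Theorem 4.7.** *For every $\theta\in(0,1]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $k\le cN^2/\log^4N$, and let $v:E_N\to\overline{\mathbb R}$ belong to $\mathcal V(m,k)$. If*
$$\{\lambda_{\max}\le\theta\}\subseteq\{v<t\}\subseteq\{\mu\le1\}\tag{18}$$
*for some $t\in\mathbb R$, then $m\ge e^{cN}$.*

*Proof.* Put $C:=\{v<t\}$. By (1), $X\in C$ if and only if there are $(y_i,t_i)\in\mathbb R^{k+1}$ such that
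$$\varphi_i(y_i)<t_i\ \text{ for all }i,\qquad(X,y)\in\mathcal L,\qquad\ell_0(X)+\sum_it_i=t.$$
Strict epigraphs are convex, so $\delta_C\in\mathcal V(m,k+1)$.

By (18), the matrices $X_\sigma:=\theta(\mathrm{Id}-\sigma\sigma^T)$ belong to $C$, and the functions $\ell_{\sigma'}(X):=\sigma'^TX\sigma'/N-1$ are minorants of $\delta_C$. Moreover,
$$\delta_C(X_\sigma)-\ell_{\sigma'}(X_\sigma)=S_\theta(\sigma,\sigma').$$
By Lemma 3.1, $S_\theta$ is a sum of $m$ nonnegative matrices of rank at most $k+3$. Theorem 4.6 applies once its constant $c$ is halved and $N_0$ is increased. □

**Corollary 4.8.** *The conclusion of Theorem 4.7 holds when (18) is replaced by either of the following conditions, with $c$ and $N_0$ depending only on $A$ or $\eta$, respectively:*

(1) *$\mu\le v\le A\lambda_{\max}$ on $E_N$, where $A\ge1$;*

(2) *$|v-f|\le\eta$ on $\{f\le1\}$, where $f\in\{\mu,\lambda_{\max}\}$ and $0\le\eta<1/2$.*

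*Proof.* In case (1), take $t=1$ and $\theta=1/(2A)$.

In case (2), take $t=1/2$ and $\theta=(1-2\eta)/4$. The first inclusion in (18) is immediate. The convex set $\{v<1/2\}$ contains $0$ and does not meet $\{f=1\}$. Hence it lies in $\{f<1\}\subseteq\{\mu\le1\}$. □

**Remark 4.9.** By Remark 2.3, $\mu$ belongs to both $\mathcal V(2^N+1,1)$ and $\mathcal V(1,N(N-1)/2)$. The exponent in Theorem 4.7 thus has the right order, and the range of $k$ is optimal up to a factor of order $\log^4N$. The threshold $1/2$ in Corollary 4.8 is exact, since the constant function $1/2$ has error $1/2$. We do not know whether the logarithmic factor can be removed, and we have not optimized the dependence of $c$ on $\theta$.

## 5. Applications

We first consider descriptions of convex sets by conic constraints, and then return to the location model of [4].

### 5.1. Conic descriptions of the cut polytope and of the semidefinite cone

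Say that a set $P$ has an *$(m,k)$-lift* if it is an affine image of an affine section of $C_1\times...\times C_m$, where the $C_i\subseteq\mathbb R^k$ are arbitrary convex sets. In that case $\delta_P\in\mathcal V(m,k)$. This covers any mixture of $m$ linear, second-order, exponential, power and semidefinite constraints of dimension at most $k$, together with any number of linear equations.

Let $\mathbb S^N_+$ be the positive semidefinite cone, and let $\mathcal D_N$ be the set of its elements of trace one.

**Theorem 5.1.** *For every $\theta\in(0,1]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $P\subseteq\mathbb S^N_+$ have an $(m,k)$-lift with $k\le cN^2/\log^4N$. Assume that $P$ contains either*

(1) *the cut polytope $\operatorname{conv}\{\sigma\sigma^T:\sigma\in\Omega_N\}$, or*

(2) *the set $(1-\theta)B+\theta\mathcal D_N$ for some $B\in\mathcal D_N$.*

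*Then $m\ge e^{cN}$.*

*Proof.* Each function $X\mapsto-z^TXz$ is a minorant of $\delta_P$. By Lemma 3.1, the kernel $z^TXz$ on $P\times\mathbb R^N$ is a sum of $m$ nonnegative kernels of rank at most $k+2$.

In case (1), its restriction to $X=\sigma\sigma^T$ and $z=\sigma'$ is $NS_1$, and Theorem 4.6 applies.

In case (2), put $N':=\lceil N/2\rceil$. The $N'$ smallest eigenvalues of $B$ are at most $1/N'$. Identify $\mathbb R^{N'}$ isometrically with the span of corresponding eigenvectors. For $\sigma,\sigma'\in\Omega_{N'}$, take $X=(1-\theta)B+\theta\sigma\sigma^T/N'$. Then
$$\sigma'^TX\sigma'+(1-\theta)(1-\sigma'^TB\sigma')=S_\theta(\sigma,\sigma'),$$
where $S_\theta$ is taken in dimension $N'$. The second summand is nonnegative and has rank at most one. We conclude by Theorem 4.6 with $m+1$ summands, after adjusting the constants. □

For $k=1$, part (2) replaces the bound $\exp(c\sqrt N)$ of [8] by $\exp(cN)$. It gives the same bound in place of that of [18] for semidefinite blocks of size at most $cN/\log^2N$. For $\theta<1$ and $B=\mathrm{Id}/N$, the order of the exponent is optimal. Indeed, Aubrun and Szarek [2] constructed a polytope between $(1-\theta)B+\theta\mathcal D_N$ and $\mathcal D_N$ with at most $e^{C(\theta)N}$ vertices. Their result is stated for Hermitian matrices, and taking real parts gives the symmetric case.

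### 5.2. Multiobjective minimax location problems with infimal distances

On the Euclidean space $E_N$, $N\ge2$, consider the $q:=2^N$ half-spaces
$$A_\sigma:=\{X\in E_N:\sigma^TX\sigma\le-N\},\qquad\sigma\in\Omega_N.$$
Their intersection is empty. Given weights $w_\sigma^j\in[1,W]$, $j=1,...,l$, we obtain the following instance of the problem studied in [4, Section 4.1]:
$$(\mathcal{MMP})\qquad\text{v-}\min_{X\in E_N}F(X),\qquad F(X):=\Big(\max_\sigma w_\sigma^1d_{A_\sigma}(X),...,\max_\sigma w_\sigma^ld_{A_\sigma}(X)\Big).$$

The multi-composition used in [4] has a variable for every facility, although the dimension of $E_N$ is only of order $\log^2q$. We show that no scalarization of $F$ can be rewritten, even approximately, with $q^{o(1)}$ layers of the width allowed in Theorem 4.7.

**Theorem 5.2.** *For all $A,W\ge1$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $k\le cN^2/\log^4N$ and $z^*\in\mathbb R^l_+\setminus\{0\}$. If $v\in\mathcal V(m,k)$ satisfies*
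$$z^*\circ F\le v\le A\,(z^*\circ F)\quad\text{on }E_N,$$
*then $m\ge q^c$.*

*Proof.* After scaling, we may assume that $\sum_jz_j^*=1$. On $E_N$ we have $\sigma^TX\sigma=\langle X,\sigma\sigma^T-\mathrm{Id}\rangle$, and $|\sigma\sigma^T-\mathrm{Id}|^2=N(N-1)$. Hence
$$\max_\sigma d_{A_\sigma}=\sqrt{N/(N-1)}\,(1+\mu),$$
and therefore $1+\mu\le v\le2AW(1+\mu)$.

With $t:=5AW$, it follows that $\{\mu\le1\}\subseteq\{v<t\}\subseteq\{\mu\le t\}$. The function $X\mapsto v(tX)$ belongs to $\mathcal V(m,k)$ and satisfies (18) with $\theta=1/t$. Theorem 4.7 gives $m\ge e^{cN}\ge q^c$. □
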